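\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\qq}{\mathfrak{q}}

\title{A Short Proof of a Corrected Convergence Bound for Online FL with Pruning and Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model pruning and gradient quantization let resource-constrained aerial vehicles take part in online federated learning (FL). Pervej \emph{et al.} combined the two in the {\tt 2CEOAFL} algorithm and stated a convergence bound, supported by a long derivation. We show that this bound is false as printed, even for one client with the loss $\frac12\|\w\|^2$. We then give a short, self-contained proof of a corrected bound under the same assumptions and learning rates. Every printed constant is kept or improved, and three explicit terms are added. They account for the change in loss values, the interaction of masks with heterogeneous data, and the quantization of nonzero gradients. Exact counterexamples show that none of the three can be deleted. We also give conditions under which the printed bound holds unchanged. The proof needs one induction over the local steps, one use of the descent inequality, and one completion of squares.
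\end{abstract}

\section{Introduction}
\noindent
Aerial vehicles collect data as they fly, but have little computing power and bandwidth with which to learn from it. Federated learning (FL) \cite{mcmahan} keeps the data on board, pruning makes local training cheaper, and quantization shortens the uploads. Each saving perturbs the global update, and the arrival of new data changes the objective itself. A convergence bound should say what these effects cost.

Pervej \emph{et al.} \cite[Theorem~1]{source} stated such a bound for their computation- and communication-efficient online aerial FL ({\tt 2CEOAFL}) algorithm. Our aim is a simpler proof. Since the printed statement turns out to be false, it cannot be proved in full. We prove it with three corrections and show that each is needed.

\subsection{State-of-the-Art Convergence Analyses}
\noindent
Local stochastic gradient descent (SGD) is usually analyzed by combining a one-step progress inequality with a bound on client drift \cite{stichlocal,scaffold}. We follow this plan. It was extended to unbiased quantizers \cite{qsgd} in \cite{fedpaq,fedcom}, and the extra cost of compression on heterogeneous data was studied in \cite{stichcomp}.

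Several works treat pruned models. In \cite{prunefl}, the masked gradient is bounded when all clients share a mask. Client-specific masks are covered in \cite{zhou}, with bounded gradients and a different aggregation rule, and more recently in \cite{cahfp}, without quantization. From \cite{zhou} we borrow two ideas: counting the clients that cover each coordinate, and splitting the drift into pruning and training parts. Shulgin and Richt\'arik \cite{ist} used weighted norms to study submodel training. They also observed that an average of masked gradients need not be a descent direction, and our mask counterexample is an instance of this effect. Finally, measuring nonstationarity by changes in loss values is standard \cite{besbes}.

\subsection{Research Gaps and Our Contributions}
\noindent
The only argument we know for the {\tt 2CEOAFL} bound is the one in \cite{source}. It has more than fifty displayed steps, some of which are invalid (Section~\ref{sec:discussion}). Our contributions are as follows.
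\begin{enumerate}
\item We prove a corrected bound from the mean and variance of each upload. A single Gr\"onwall-type induction controls the drift, the SGD noise and the quantization noise. This removes the nested expansions over three sources of randomness and the detour through the previous round's dataset.
\item We handle arbitrary masks by a change of inner product. This isolates the covariance between masks and gradients, which the printed bound omits.
\item We give exact counterexamples that use the pruning rule and the quantizer of \cite{source}.
\end{enumerate}

\section{System Model}
\noindent
There are $U$ clients with weights $\alpha_u\ge0$, where $\sum_u\alpha_u=1$. In round $t$, client $u$ holds a dataset $\mathcal D_u^t\supseteq\mathcal D_u^{t-1}$. The flight trajectories enter only through these datasets, which we regard as given. For a model $\w\in\mathbb R^p$ and a sample loss $l$, the local and global losses are
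\begin{equation}
f_u^t(\w)\coloneqq\frac1{|\mathcal D_u^t|}\sum_{\x\in\mathcal D_u^t}l(\w|\x),
\qquad f^t\coloneqq\sum_u\alpha_uf_u^t .
\end{equation}
They are written $f_u(\cdot|\mathcal D_u^t)$ and $f(\cdot|\mathcal D^t)$ in \cite{source}.

\section{Online Aerial FL with Pruning and Quantization}

\subsection{The {\tt 2CEOAFL} Algorithm}
\noindent
On receiving the global model $\w^t$, client $u$ chooses a mask $\m_u^t\in\{0,1\}^p$. In \cite{source}, it takes $\rho<\kappa$ dense SGD steps and masks the entries of smallest magnitude. Our proof allows any rule. Starting from $\bar\w_u^{t,0}=\m_u^t\odot\w^t$, the client computes
\begin{equation}
\bar\w_u^{t,\tau+1}=\bar\w_u^{t,\tau}-\tilde\eta^t\,\m_u^t\odot g_u^t(\bar\w_u^{t,\tau})\quad(0\le\tau<\kappa),
\qquad
\dd_u^t=\sum_{\tau<\kappa}\m_u^t\odot g_u^t(\bar\w_u^{t,\tau}),
\end{equation}
where $g_u^t$ is a mini-batch gradient. Its upload $\Pi_u^t$ is $\dd_u^t$ with probability $\qq_u^t$, and the quantized vector $Q(\dd_u^t)$ otherwise. The server sets
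\begin{equation}
\w^{t+1}=\w^t-\eta^t\sum_u\alpha_u\Pi_u^t .
\end{equation}
As in the analysis of \cite{source}, mini-batches, upload decisions and quantizers use fresh randomness, independent across clients. The masked gradients are $\bar\nabla f_u^t\coloneqq\m_u^t\odot\nabla f_u^t$ and $\bar\nabla f^t\coloneqq\sum_u\alpha_u\bar\nabla f_u^t$.

\subsection{Convergence Analysis}
\noindent
We use the assumptions of \cite{source}, for all $u$, $t$, $\w$ and $\dd$. The noise bound is needed only in mean square.

\smallskip\noindent
\textbf{Assumption 1} (Smoothness). The gradient $\nabla f_u^t$ is $\beta$-Lipschitz.

\noindent
\textbf{Assumption 2} (Noise). $\E g_u^t(\w)=\nabla f_u^t(\w)$ and $\E\|g_u^t(\w)-\nabla f_u^t(\w)\|^2\le\sigma^2$.

\noindent
\textbf{Assumption 3} (Dissimilarity). $\|\nabla f_u^t(\w)\|^2\le\rho_1\|\nabla f^t(\w)\|^2+\rho_2\epsilon_u^t$, where $\rho_1\ge1$ and $\rho_2,\epsilon_u^t\ge0$. Identical data distributions correspond to $\rho_1=1$ and $\rho_2=0$.

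\noindent
\textbf{Assumption 4} (Quantization). $\E Q(\dd)=\dd$ and $\E\|Q(\dd)-\dd\|^2\le q\|\dd\|^2$.

\noindent
\textbf{Assumption 5} (Pruning). $\|\w^t-\bar\w_u^{t,0}\|^2\le\delta_u^t\|\w^t\|^2$.

\smallskip
Put $a_t\coloneqq\beta\kappa\tilde\eta^t$ and $\epsilon^t\coloneqq\sum_u\alpha_u\epsilon_u^t$. Since $\rho_1\ge1$, the learning-rate conditions of \cite{source} amount to
\begin{equation}\label{eq:rates}
0<\eta^t\le\frac1{\beta\kappa(2+q)},\qquad 0<\tilde\eta^t<\frac1{2\sqrt{2\rho_1}\,\beta\kappa}.
\end{equation}
Let $\Phi_u^t$ be a uniform bound on $\|\nabla f_u^t-\nabla f_u^{t-1}\|^2$, with $\Phi_u^0=0$. Let $\mathrm C_u^t\coloneqq2+2q+(4+q)(\qq_u^t)^2-(3q+4)\qq_u^t$, and define
\begin{align}
A^t(\lambda)&\coloneqq\frac{2\,\E[f^t(\w^t)-f^{t+1}(\w^{t+1})]}{\eta^t\kappa}
+\beta\sigma^2\Big(\lambda\eta^t\sum_u\alpha_u^2\mathrm C_u^t+2\beta\kappa(\tilde\eta^t)^2\Big)
+2\beta^2\sum_u\alpha_u\delta_u^t\,\E\|\w^t\|^2,\\
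B^t(\lambda)&\coloneqq A^t(\lambda)+8\rho_2a_t^2\epsilon^t+16a_t^2\sum_u\alpha_u\Phi_u^t .
\end{align}
The two inequalities asserted in \cite[Theorem~1]{source} are
\begin{equation}\label{eq:printed}
\E\|\bar\nabla f^t(\w^t)\|^2\le B^t(\kappa),
\qquad
\theta\coloneqq\frac1T\sum_{t<T}\E\|\bar\nabla f^t(\w^t)\|^2\le\frac1T\sum_{t<T}B^t(1).
\end{equation}
The averaged form lacks a factor $\kappa$ that appears in the per-round form. We work with the smaller value $\lambda=1$, which covers both.

\begin{Definition}[Coverage and mask--gradient covariance]
The coverage vector is $\pi\coloneqq\sum_u\alpha_u\m_u^t\in[0,1]^p$. For vectors supported on $\{i:\pi_i>0\}$, let $\langle\x,\y\rangle_\pi\coloneqq\sum_{i:\pi_i>0}x_iy_i/\pi_i$, with norm $\|\cdot\|_\pi$. The mask--gradient covariance is
\begin{equation}\label{eq:cov}
\cc^t\coloneqq\bar\nabla f^t(\w^t)-\pi\odot\nabla f^t(\w^t)
=\sum_u\alpha_u(\m_u^t-\pi)\odot\big(\nabla f_u^t(\w^t)-\nabla f^t(\w^t)\big).
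\end{equation}
\end{Definition}

The corrections for the loss change, the masks and the quantization variance are
\begin{align}
L^t&\coloneqq\frac{2}{\eta^t\kappa}\,\E\big[f^{t+1}(\w^{t+1})-f^t(\w^{t+1})\big],\\
M^t&\coloneqq14\,\E\|\cc^t\|_\pi^2+2(\rho_1-1)a_t^2\,\E\big[\|\nabla f^t(\w^t)\|^2-\|\bar\nabla f^t(\w^t)\|^2\big],\\
V^t&\coloneqq\beta\eta^t\sum_u\alpha_u^2(1-\qq_u^t)\Big(2q\kappa\,\E\|\bar\nabla f_u^t(\bar\w_u^{t,0})\|^2+(4+q)\qq_u^t\sigma^2\Big).
\end{align}

\begin{Theorem}\label{thm}
Under Assumptions 1--5 and \eqref{eq:rates},
\begin{equation}\label{eq:main}
\E\|\bar\nabla f^t(\w^t)\|^2\le A^t(1)+2\rho_2a_t^2\epsilon^t+L^t+M^t+V^t .
\end{equation}
In particular, both inequalities in \eqref{eq:printed} hold once $L^t+M^t+V^t$ is added to $B^t$. The term $V^t$ can be omitted if
\begin{equation}\label{eq:small}
15(2+q)\,\alpha_u(1-\qq_u^t)\,\eta^t\le\beta\kappa(\tilde\eta^t)^2\qquad\text{for all }u.
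\end{equation}
\end{Theorem}
\begin{proof}
The complete proof is in the Appendix.
\end{proof}

\begin{Corollary}\label{cor}
In the setting of Theorem~\ref{thm}, the printed bounds \eqref{eq:printed} hold unchanged if every round satisfies $L^t\le0$, condition \eqref{eq:small}, and one of the following: (i) the clients have identical data distributions, with arbitrary masks; (ii) they share a mask and $\rho_1=1$; (iii) they do not prune.
\end{Corollary}
\begin{proof}
In each case $\cc^t=\mathbf 0$ by \eqref{eq:cov}, and either $\rho_1=1$ or $\bar\nabla f^t=\nabla f^t$. Hence $M^t=0$.
\end{proof}

The shift $\Phi_u^t$ does not appear in \eqref{eq:main}, and the dissimilarity constant is $2$ instead of $8$. Adding $L^t$ just means evaluating both losses in the first term of $A^t$ on the data of round $t$.

\begin{Remark}
The corrections are often easy to control. If $0\le l\le l_{\max}$, then $|f_u^{t+1}-f_u^t|\le l_{\max}(1-|\mathcal D_u^t|/|\mathcal D_u^{t+1}|)\le l_{\max}\ln(|\mathcal D_u^{t+1}|/|\mathcal D_u^t|)$. For a constant rate $\eta$, this gives
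\[
\frac1T\sum_{t<T}L^t\le\frac{2l_{\max}}{\eta\kappa T}\sum_u\alpha_u\ln\frac{|\mathcal D_u^T|}{|\mathcal D_u^0|}.
\]
If $\rho_1=1$, then $M^t\le14\rho_2\epsilon^t$ by \eqref{eq:cs} and \eqref{eq:dissim} below. Condition \eqref{eq:small} holds if no client quantizes. It also holds for every $\eta^t$ allowed by \eqref{eq:rates} if $\alpha_u=1/U$ and $U\ge15/a_t^2$.
\end{Remark}

\subsection{Limitations and Future Works}
\noindent
In general, $M^t$ and $V^t$ depend on gradients along the run and need not be small. We have not optimized their constants. We show that each of the three corrections is needed, but not that each summand within them is. For instance, expanding gives
\begin{equation}\label{eq:C}
\mathrm C_u^t+(4+q)\qq_u^t(1-\qq_u^t)=2+2q(1-\qq_u^t)=2\big[\mathrm C_u^t-(1-2\qq_u^t)^2-q(1-\qq_u^t)^2\big].
\end{equation}
Thus, for $\kappa\ge2$, the $\sigma^2$ summand of $V^t$ is already covered by $B^t(\kappa)$. We do not know whether the averaged form needs it.

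\section{Counterexamples and Discussions}

\subsection{Setting}
\noindent
We take $l(\w|\x)=\frac12\|\w-\x\|^2$ and full batches, so $\beta=1$ and $\sigma=0$. Let $\alpha_u=1/U$, $\rho=1$, $\kappa=2$, $T=1$ and $\eta=1/(2(2+q))$. Both claims in \eqref{eq:printed} then read
\begin{equation}\label{eq:test}
\|\bar\nabla f^0(\w^0)\|^2\le\frac{f^0(\w^0)-\E f^1(\w^1)}{\eta}+32\tilde\eta^2\rho_2\epsilon^0+2\sum_u\alpha_u\delta_u^0\|\w^0\|^2 .
\end{equation}
We use the quantizer of \cite{qsgd,source} with one level: $Q(\dd)_i$ is $\|\dd\|\operatorname{sign}(d_i)$ with probability $|d_i|/\|\dd\|$, and zero otherwise. Since $\E\|Q(\dd)\|^2=\|\dd\|\,\|\dd\|_1$, Assumption~4 holds with $q=\sqrt p-1$, with equality when all $|d_i|$ agree.

For one client, Assumption~3 holds with $\rho_1=1$ and $\rho_2=0$. For several clients holding one point $\x_u$ each, with $\sum_u\x_u=\mathbf0$, the global loss is $\frac12\|\w\|^2$ plus a constant. Assumption~3 then holds with $\rho_1=2$ and $\rho_2\epsilon_u^0=2\|\x_u\|^2$. Unless stated otherwise, no data arrive, nothing is pruned ($\delta_u^0=0$), and nothing is quantized ($\qq_u^0=1$).

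\subsection{Results and Discussions}\label{sec:discussion}

\begin{Proposition}
Both inequalities in \eqref{eq:printed} can fail under Assumptions 1--5 and \eqref{eq:rates}. They can still fail if any two of $L^t$, $M^t$, $V^t$ are added to $B^t$.
\end{Proposition}
\begin{proof}
In each example, only the named correction is nonzero.

\emph{1) Loss change, $L^0$.} Let $U=1$, $p=2$, $\mathcal D^0=\{\mathbf0\}$ and $\mathcal D^1=\{\mathbf0,\mathbf e,-\mathbf e\}$ for a unit vector $\mathbf e$. From $\w^0=\mathbf0$ we get $\w^1=\mathbf0$, and \eqref{eq:test} reads $0\le-1/(3\eta)$.

\emph{2) Masks, $M^0$.} Let $U=p=3$ and $\w^0=\mathbf0$, and let the $\x_u$ be the cyclic shifts of $(2,-1,-1)$. The dense step leads to $\tilde\eta\x_u$. Pruning its two smallest entries ($\delta_u^0=2/3$) keeps the coordinate where $\x_u$ equals $2$. Hence $\bar\nabla f^0(\w^0)=-\frac23(1,1,1)$. Since $\w^0$ minimizes the loss, \eqref{eq:test} implies $4/3\le384\tilde\eta^2$. This fails for $\tilde\eta\le1/20$.

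\emph{3) Quantization, $V^0$.} Let $U=p=2$, $\x_u=\pm(1,1)$, $\w^0=\mathbf0$ and $\qq_u^0=0$. Then $\dd_u=-(2-\tilde\eta)\x_u$ and $\E\|\w^1\|^2=\eta^2q(2-\tilde\eta)^2$. So \eqref{eq:test} reads $0\le-\frac12\eta q(2-\tilde\eta)^2+128\tilde\eta^2$, which fails for small $\tilde\eta$.

\emph{4) Quantization with one client, $V^0$.} Let $U=1$, $\mathcal D^0=\{\mathbf0\}$, $\qq^0=0$, $\tilde\eta=1/6$ and $p=241^2$, so that $q=240$ and $\eta=1/484$. For $\w^0=\mathbf1/\sqrt p$ we get $\dd=\frac{11}6\w^0$, and \eqref{eq:test} reads
\[
1\le\frac{11}6-\frac\eta2(1+q)\Big(\frac{11}6\Big)^2=\frac{287}{288}.\qedhere
\]
\end{proof}

Assumption~5 is written in \cite{source} as a quotient, which presumes $\w^0\ne\mathbf0$. In Examples 1--3 one may start from $\varepsilon\mathbf1$ instead. For small $\varepsilon>0$, the masks are unchanged, the same $\delta_u^0$ are valid, and the violations persist by continuity. Letting $\tilde\eta\to0$ in these examples also shows that larger constants on the printed error terms would not repair the bound.

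The failures can be traced to the appendix of \cite{source}. Its first step applies smoothness as though $f^{t+1}=f^t$. Its bound on $\mathrm T_1$ replaces $\langle\sum_u\alpha_u\x_u,\sum_u\alpha_u\y_u\rangle$ by $\sum_u\alpha_u\langle\x_u,\y_u\rangle$. Later, Assumption~3 is applied to masked gradients, and two denominators in $(0,1)$ are dropped from upper bounds. Our proof uses no result from that appendix.

\section{Conclusions}
\noindent
The printed {\tt 2CEOAFL} bound omits three effects, each of which is enough to falsify it. With these included, it holds for the original assumptions, learning rates and constants, by a short mean--variance argument. Under the conditions of Corollary~\ref{cor}, the same argument gives the printed inequalities themselves.

\appendix[Proof of Theorem~\ref{thm}]
\noindent
\textbf{Additional notations}: Fix a round and drop the index $t$. Condition on everything up to and including the choice of the masks. All expectations, including those in $M$ and $V$, are conditional until the conclusion. Write $\Var X\coloneqq\E\|X-\E X\|^2$ and
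\[
\G\coloneqq\nabla f(\w),\quad
\h_u\coloneqq\bar\nabla f_u(\w),\quad
\kk_u\coloneqq\bar\nabla f_u(\bar\w_u^0),\quad
\bb_u\coloneqq\tfrac1\kappa\E\dd_u-\h_u,\quad
r_u\coloneqq\beta^2\delta_u\|\w\|^2 .
\]
Let $\h\coloneqq\sum_u\alpha_u\h_u$ and $\bb\coloneqq\sum_u\alpha_u\bb_u$. From \eqref{eq:rates} we use only $\beta\kappa\eta\le\frac12$ and $a^2\le\rho_1a^2\le\frac18$.

\begin{proof}
\emph{Step 1: One client.}
Let $S_\tau$ be the sum of the first $\tau$ masked stochastic gradients of client $u$, so that $\bar\w_u^\tau=\bar\w_u^0-\tilde\eta S_\tau$ and $\dd_u=S_\kappa$. Then
\[
S_\tau=\tau\kk_u+N_\tau+\sum_{j<\tau}\phi(S_j),\qquad
\phi(S)\coloneqq\bar\nabla f_u(\bar\w_u^0-\tilde\eta S)-\kk_u .
\]
Here $N_\tau$ is the accumulated masked noise. It is a sum of martingale differences, so $\E N_\tau=\mathbf0$ and $\E\|N_\tau\|^2\le\tau\sigma^2$. We measure this recursion in either of two seminorms:
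\[
|X|^2=\E\|X\|^2\ \text{ with }\ \psi_\tau^2=\tau^2\|\kk_u\|^2+\tau\sigma^2,
\qquad\text{or}\qquad
|X|^2=\Var X\ \text{ with }\ \psi_\tau^2=\tau\sigma^2 .
\]
In both cases $|\tau\kk_u+N_\tau|\le\psi_\tau$. Also $|\phi(S)|\le\beta\tilde\eta|S|$, because $\phi$ is $\beta\tilde\eta$-Lipschitz, $\phi(\mathbf0)=\mathbf0$, and $\Var\phi(S)\le\E\|\phi(S)-\phi(\E S)\|^2$. Induction on $\tau\le\kappa$, starting from $S_0=\mathbf0$, gives
\[
|S_\tau|\le\psi_\tau+\beta\tilde\eta\sum_{j<\tau}\sqrt2\,\psi_j
\overset{(a)}{\le}\Big(1+\frac{2\sqrt2}{3}a\Big)\psi_\tau\le\frac43\psi_\tau\le\sqrt2\,\psi_\tau,
\]
where $(a)$ uses $\psi_j\le\sqrt{j/\tau}\,\psi_\tau$ and $\sum_{j<\tau}\sqrt{j/\tau}\le2\tau/3$. Thus
\begin{equation}\label{eq:local}
\E\|S_\tau\|^2\le2\tau^2\|\kk_u\|^2+2\tau\sigma^2,\qquad \Var\dd_u\le2\kappa\sigma^2 .
\end{equation}
Since $\bb_u=\frac1\kappa\sum_{\tau<\kappa}\E[\bar\nabla f_u(\bar\w_u^\tau)-\bar\nabla f_u(\w)]$, we also have
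\begin{equation}\label{eq:bias}
\|\bb_u\|^2\overset{(b)}{\le}\frac{\beta^2}\kappa\sum_{\tau<\kappa}\Big(\|\w-\bar\w_u^0\|^2+\tilde\eta^2\,\E\|S_\tau\|^2\Big)
\overset{(c)}{\le} r_u+a^2\Big(\frac23\|\kk_u\|^2+\frac{\sigma^2}\kappa\Big).
\end{equation}
Here $(b)$ uses Jensen's inequality, smoothness, and the disjoint supports of $\w-\bar\w_u^0$ and $S_\tau$. Step $(c)$ uses Assumption~5 and \eqref{eq:local}.

\smallskip
\emph{Step 2: The server.}
Assumption~4 gives $\E[\Pi_u|\dd_u]=\dd_u$, and hence $\Var\Pi_u\le\Var\dd_u+q(1-\qq_u)\E\|\dd_u\|^2$. By \eqref{eq:local} and the first identity in \eqref{eq:C},
\begin{equation}\label{eq:var}
\frac{\beta\eta}\kappa\sum_u\alpha_u^2\Var\Pi_u\le\beta\eta\sigma^2\sum_u\alpha_u^2\mathrm C_u+V .
\end{equation}
The uploads are independent, so the server's step $\w^+-\w$ has mean $-\eta\kappa(\h+\bb)$ and variance $\eta^2\sum_u\alpha_u^2\Var\Pi_u$. The descent inequality $f(\w+\y)\le f(\w)+\langle\G,\y\rangle+\frac\beta2\|\y\|^2$, together with $\beta\kappa\eta\le\frac12$ and \eqref{eq:var}, yields
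\begin{equation}\label{eq:descent}
\frac{2(\E f(\w^+)-f(\w))}{\eta\kappa}\le-2\langle\G,\h+\bb\rangle+\frac12\|\h+\bb\|^2+\beta\eta\sigma^2\sum_u\alpha_u^2\mathrm C_u+V .
\end{equation}
Now $\pi\odot\G=\h-\cc$ and $\|\cdot\|\le\|\cdot\|_\pi$. Therefore, the first two terms on the right sum to at most
\begin{align}
-2\langle\h-\cc,\h+\bb\rangle_\pi+\tfrac12\|\h+\bb\|_\pi^2
&=-\tfrac54\|\h\|_\pi^2+\tfrac85\|\bb\|_\pi^2+14\|\cc\|_\pi^2
-\|\tfrac12\h+\bb-2\cc\|_\pi^2-\tfrac1{10}\|\bb+10\cc\|_\pi^2\nonumber\\
&\le-\tfrac54\|\h\|_\pi^2+\tfrac85\|\bb\|_\pi^2+14\|\cc\|_\pi^2 .\label{eq:squares}
\end{align}

\smallskip
\emph{Step 3: The average bias.}
If each $\y_u$ is supported on $\m_u$, then Cauchy--Schwarz in each coordinate gives
\begin{equation}\label{eq:cs}
\Big\|\sum_u\alpha_u\y_u\Big\|_\pi^2\le\sum_u\alpha_u\|\y_u\|^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:avg}
\frac85\|\bb\|_\pi^2
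\overset{(d)}{\le}\sum_u\alpha_u\Big(\frac85r_u+\frac65a^2\|\kk_u\|^2+\frac{2a^2\sigma^2}\kappa\Big)
\overset{(e)}{\le}2\sum_u\alpha_u\Big(r_u+a^2\|\h_u\|^2+\frac{a^2\sigma^2}\kappa\Big).
\end{equation}
In $(d)$ we apply \eqref{eq:cs} and \eqref{eq:bias}, rounding $\frac{16}{15}$ up to $\frac65$ and the noise coefficient $\frac85$ up to $2$. For $(e)$, smoothness gives $\|\kk_u\|\le\|\h_u\|+\sqrt{r_u}$, so $\frac65\|\kk_u\|^2\le2\|\h_u\|^2+3r_u$, and we use $\frac85+3a^2\le2$.

Next, expanding the squares and applying Assumption~3,
\begin{equation}\label{eq:dissim}
\sum_u\alpha_u\|\h_u\|^2-\|\h\|_\pi^2+\|\cc\|_\pi^2
=\sum_u\alpha_u\|\m_u\odot(\nabla f_u(\w)-\G)\|^2
\le\sum_u\alpha_u\|\nabla f_u(\w)\|^2-\|\G\|^2
\le(\rho_1-1)\|\G\|^2+\rho_2\epsilon .
\end{equation}
Since $\|\h\|\le\|\h\|_\pi$ and $2\rho_1a^2\le\frac14$, this implies
\begin{equation}\label{eq:absorb}
2a^2\sum_u\alpha_u\|\h_u\|^2\le\tfrac14\|\h\|_\pi^2+2(\rho_1-1)a^2\big(\|\G\|^2-\|\h\|^2\big)+2\rho_2a^2\epsilon .
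\end{equation}

\smallskip
\emph{Conclusion.}
Substituting \eqref{eq:squares}, \eqref{eq:avg} and \eqref{eq:absorb} into \eqref{eq:descent} gives
\[
\|\h\|^2\le\|\h\|_\pi^2\le\frac{2(f(\w)-\E f(\w^+))}{\eta\kappa}
+\beta\eta\sigma^2\sum_u\alpha_u^2\mathrm C_u+\frac{2a^2\sigma^2}\kappa
+2\sum_u\alpha_ur_u+2\rho_2a^2\epsilon+M+V .
\]
After taking full expectations, the first four terms on the right sum to $A^t(1)+L^t$. This proves \eqref{eq:main}. The corrected forms of \eqref{eq:printed} follow from $A^t(1)+2\rho_2a_t^2\epsilon^t\le B^t(1)\le B^t(\kappa)$ and averaging over $t$.

Finally, the rounding in $(d)$ gave away at least $\frac2{15}a^2\sum_u\alpha_u(\|\kk_u\|^2+\sigma^2/\kappa)$. On the other hand, $V\le2\beta\kappa\eta(2+q)\sum_u\alpha_u^2(1-\qq_u)(\|\kk_u\|^2+\sigma^2/\kappa)$. Under \eqref{eq:small}, the first quantity is therefore at least $V$, and $V$ can be omitted.
\end{proof}

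\end{document}
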